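# Uniform Sparse Recovery to Any Prescribed Accuracy from (2+ε)k Measurements in k·polylog(n/k) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Pfister showed that almost all very sparse signals can be reconstructed in linear time with an oversampling ratio below 4. In this paper, we treat all sparse signals. For every $k\le n$ and $\varepsilon,\eta>0$, we give a matrix with at most $(2+\varepsilon)k$ rows and a deterministic decoder that recovers every $k$-sparse vector in $\mathbb R^n$ to relative $\ell_1$ error $\eta$. The ratio 2 is optimal for uniform reconstruction. For fixed $\varepsilon$, decoding takes $k\,\mathrm{polylog}(n/k)=O(n)$ exact real arithmetic operations. The matrix depends on $\eta$, but the operation count does not. Further iterations converge geometrically to the signal, although they need not terminate. Noise of known size is tolerated, with a very large amplification factor that depends only on $n/k$, $\varepsilon$ and $\eta$.**

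## I. Introduction

In compressed sensing (CS), a vector in $\mathbb R^n$ with $k=\delta n$ non-zero entries is recovered from $m$ linear measurements. A scheme is judged by its oversampling ratio $m/k$, by its decoding cost, and by whether it works for all sparse signals (*uniform reconstruction*) or only for most of them (*non-uniform reconstruction*).

Zhang and Pfister [1] used low-density parity-check (LDPC) matrices with the verification decoders LM1 and LM2 of [3]. Their main result, [1, Theorem 2], is non-uniform linear-time reconstruction with a ratio below 4 as $\delta\to0$. The ratio was later reduced to 3 in [2], and to $2+\varepsilon$ with $O(k)$ decoding time in [4]. For i.i.d. signals, spatial coupling [5] and polarization [6] approach ratio 1 with superlinear decoders. All of these guarantees are non-uniform.

For uniform reconstruction, [1] conjectured the ratio $O(\log(1/\delta))$. Expander-based methods achieve this in time $O(n\log(n/k))$ [7], and sublinear time is possible with $O(k\log n)$ measurements in a wide range of parameters [8]. Prony's method needs only $2k$ measurements [9, Theorem 2.15]. However, its known implementations are superlinear for fixed $\delta$, and it is very sensitive to noise. Zarucha and Jung [10] obtain robust polynomial-time recovery from $O(k)$ measurements for non-negative signals. We know of no earlier scheme that combines a uniform guarantee, a ratio bounded as $\delta\to0$, and linear time.

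In this paper, we obtain all three for reconstruction to any prescribed accuracy. The ratio is $2+\varepsilon$. For fixed $\varepsilon$, the cost is $k\,\mathrm{polylog}(n/k)$ real arithmetic operations, which is sublinear in $n$ as $\delta\to0$. The guarantee also covers approximately sparse signals and noisy measurements. Unlike verification decoding, the algorithm converges to the signal instead of stopping at it. Section III-E discusses this and the other limitations.

## II. Background

### A. Problem Statement

The decoder observes $s=\Phi x+\nu$, where $\Phi\in\mathbb R^{m\times n}$ and $\nu$ is noise. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector or of a polynomial's coefficients, and for the induced matrix norm. The vector $x^{(k)}$ keeps the $k$ largest entries of $x$. Uniform reconstruction requires $m\ge\min(2k,n)$, since otherwise two $k$-sparse vectors have the same observation.

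Real arithmetic operations, comparisons and index operations have unit cost. The graphs and constants that define $\Phi$ are stored in advance. For $\varepsilon\in(0,1]$, put
$$\Gamma=\frac{4n}{\varepsilon k},\qquad \Lambda=\frac{\log_2\Gamma}{\varepsilon}.$$
The notation $\tilde O(\cdot)$ hides a factor $\Lambda^{O(1)}$, and $a\lesssim b$ means $a\le 2^{\Gamma^{O(1)}}b$. All exponents are absolute constants. In particular, these factors never depend on the signal or on the weight parameter $K$ introduced below. When an algorithm needs a threshold given by $\lesssim$, it uses this explicit upper bound.

### B. Connections with Coding Theory

No choice of matrix makes LM1 or LM2 uniform at a constant ratio. (Here LM2 matches checks that share a single symbol, as in [2].) For generic non-zero values, these decoders find their first non-zero symbol from a check that meets the support exactly once. Uniform success therefore makes the row supports a selective family. Such a family has $\Omega(k\log(n/k))$ members for $2\le k\le n/64$ [11].

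Linear-time codes near the Singleton bound are known when each symbol is a long packet [12], [13], [14]. They do not solve our problem, because $k$ scattered non-zeros can corrupt $k$ packets.

Our approach is to make the signal *approximately* packet-sparse. We cut it into blocks and replace each block by its Reed–Solomon syndromes, with rapidly decreasing weights. A block with $e$ non-zeros then has nearly all of its mass in roughly its first $e$ syndromes. An outer packet code recovers these. The decoder predicts the remaining syndromes by a linear recurrence, subtracts them, and repeats. Treating the predicted order as erasure information gives the constant 2.

Several ingredients come from earlier work. Protecting inner syndromes by outer codes goes back to Wolf [15]. The measurement savings from structured supports are the subject of model-based CS [16], and the benefit of unequal powers for successive decoding is studied in [17]. Lemma 5 adapts [12], [13] to noisy real syndromes. Hashing in two layers to save time appears in [19], [8].

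### C. Low-Density Parity-Check Matrices

The first lemma is the standard existence result for lossless expanders.

*Lemma 1:* Let $p,\sigma\ge1$ be integers, $0<\gamma<1$, and let $d\ge\gamma^{-1}\log_2(2+11p/\sigma)$ be an integer. There is a bipartite graph with $p$ symbol nodes and $d$ groups of $\lceil6\sigma/\gamma\rceil$ check nodes such that each symbol has one neighbor in each group, and every set $S$ of at most $\sigma$ symbols has at least $(1-\gamma)d|S|$ neighbors.

*Proof:* Choose the neighbors uniformly and independently. For $|S|=r$, each edge hits an already used check with conditional probability at most $\gamma r/(6\sigma)$. By the Chernoff bound, $\gamma dr$ or more repetitions occur with probability at most $(r/2\sigma)^{\gamma dr}$. Multiplying by $(ep/r)^r$ gives at most $4^{-r}$, and these bounds sum to less than 1. ■

For $|S|\le\sigma$, two consequences are immediate.

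- **(E1)** At most $2\gamma d|S|$ edges leaving $S$ share their check with another edge leaving $S$.
- **(E2)** If every symbol of $S$ has at least $\mu d$ edges into a set $J$ of checks, then $(\mu-\gamma)d|S|\le|J|$.

The next lemma uses the median iteration of [18]. A recursion makes its cost independent of the signal's dynamic range, which [7] achieves differently for scalar symbols.

*Lemma 2:* For integers $p,\sigma,b\ge1$, there is a 0/1 matrix $G$ with $p$ columns, $d=O(\log(2+p/\sigma))$ ones per column and $O(d\sigma)$ rows that has the following property. Let $h\in(\mathbb R^b)^p$ have at most $\sigma$ non-zero symbols. From $u=Gh+\nu$, one can compute $\hat h$ with at most $\sigma$ non-zero symbols and $\|\hat h-h\|\le\|\nu\|$, in $O(d(p+\sigma b))$ operations.

*Proof:* Use Lemma 1 with $\gamma=2^{-12}$, set size $5\sigma$ and the least admissible $d$. Split checks so that all have degree at most $\lceil p/\sigma\rceil$. This adds at most $d\sigma$ checks and preserves expansion. Let $G$ be the adjacency matrix, and let $\mathrm{med}(u)_i$ be the coordinatewise median of $u$ over the checks of $i$. For $\tau\in(0,\infty]$, put $\phi(v)=\min(\|v\|,\tau)$ and $\|h\|_\tau=\sum_i\phi(h_i)$. Both are subadditive.

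*Medians.* Let $h$ be supported on $S$ with $|S|\le3\sigma$, and put $e_i=\phi(\mathrm{med}(u)_i-h_i)$. We claim that
$$\sum_{i\in S}e_i\le\tfrac1{16}\|h\|_\tau+64\|\nu\|/d.\tag{1}$$
Order $S$ by decreasing $\|h_i\|$. For a check $j$, let $\zeta_j$ be $\phi(\nu_j)$ plus the sum of $\phi(h_i)$ over all its neighbors in $S$ except the first. The first $r$ symbols have at most $\gamma dr$ edges that are not first at their check. Summation by parts gives $\sum_j\zeta_j\le\|\nu\|+\gamma d\|h\|_\tau$.

Suppose at least $3d/4$ checks of $i$ satisfy $\|u_j-h_i\|\le2a$. In each coordinate, at least $d/4$ of them are as far from $h_i$ as the median is. Summing over coordinates gives $\|\mathrm{med}(u)_i-h_i\|\le8a$.

Now put $U=\{i\in S:e_i>8a\}$, $U'=\{i:\phi(h_i)>a\}$ and $J=\{j:\zeta_j>a\}$. Each $i\in U$ has more than $d/4$ checks with $\phi(u_j-h_i)>2a$. Each such check lies in $J$ or has another neighbor in $U'$. By (E1),
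$$(d/4)|U|\le|J|+2\gamma d(|U|+|U'|).$$
Integrating over $a>0$ gives $(d/64)\sum_{i\in S} e_i\le\|\nu\|+3\gamma d\|h\|_\tau$, which implies (1).

*One step.* For $\kappa\le\sigma$, let $T_\kappa$ keep the $\kappa$ largest symbols. A step maps $\hat h$ to $\hat h'=T_\kappa(\hat h+\mathrm{med}(u-G\hat h))$. Suppose $h$ and $\hat h$ are $\kappa$-sparse. Apply (1) to $h-\hat h$ on the union of the supports of $h,\hat h,\hat h'$. On this set, $T_\kappa$ gives a best $\kappa$-sparse approximation in $\|\cdot\|_\tau$, so it at most doubles the error. Hence
$$\|\hat h'-h\|_\tau\le\tfrac18\|\hat h-h\|_\tau+128\|\nu\|/d.\tag{2}$$

*Recursion.* Define $\mathrm{Dec}(u,0)=0$. For $\kappa\ge1$, $\mathrm{Dec}(u,\kappa)$ does the following.

1. Zero all but the $d\kappa$ largest symbols of $u$.
2. Take one step from 0 to get $h^1$.
3. Compute $h^2=\mathrm{Dec}(u-Gh^1,\lfloor\kappa/4\rfloor)$.
4. Take four steps from $T_\kappa(h^1+h^2)$.

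We show by induction that, for $\kappa$-sparse $h$, the error is at most $2\rho$ whenever $\rho>0$ and $\rho\ge256\|\nu\|/d$. Since $Gh$ is $d\kappa$-sparse, line 1 at most doubles the noise. The last term of (2) is then at most $\rho$.

With $\tau=8\rho/\kappa$, (2) gives $\|h-h^1\|_\tau\le\kappa\tau/4=2\rho$. Thus $h-h^1$ is within $2\rho$ of a $\lfloor\kappa/4\rfloor$-sparse vector. The noise in line 3 is at most $2\|\nu\|+2d\rho$, so the induction hypothesis applies with $514\rho$. It gives $\|h^1+h^2-h\|\le1030\rho$. By (2) with $\tau=\infty$, the final error is at most $2060\rho/8^4+8\rho/7<2\rho$. As $d\ge512$, the error of $\mathrm{Dec}(u,\sigma)$ is at most $\|\nu\|$.

*Cost.* In each step, the residual has at most $2d\kappa$ non-zero checks. A non-zero median needs at least $d/2$ of them, so by (E2) fewer than $5\kappa$ symbols qualify. Scanning the neighbors of the non-zero checks finds these symbols. With linear-time selection, a step costs $O(d\kappa(p/\sigma+b))$. These costs decrease geometrically along the recursion. ■

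### D. Real Reed–Solomon Codes and Linear Recurrences

Let $B,M\le\Gamma^{O(1)}$ and $\alpha_i=4^{-i}$ for $1\le i\le B$. The *syndrome sequence* $Vx$ of $x\in\mathbb R^B$ has entries $\sum_i\alpha_i^jx_i$ for $0\le j<M$. We have $\|V\|\le4/3$. By Lagrange interpolation, every square submatrix formed from the initial rows of $V$ has an inverse of norm $\lesssim1$.

A *filter of order $f$* is a polynomial $Q=\sum_{a=0}^fq_aX^a$ with $q_0=1$. We allow $q_f=0$, so the order can always be increased. Put $(Qu)_j=\sum_aq_au_{j-a}$. We say that $Q$ *kills* $u$ if $(Qu)_j=0$ for $f\le j<M$. If $Q$ kills $u$ and $Q'$ kills $u'$, then $QQ'$ kills $u-u'$, and the orders add. If $x$ is supported on $S$, then $Vx$ is killed by $P_S=\prod_{i\in S}(1-\alpha_iX)$, and $\|P_S\|\le2$.

Fix weights $w_0\ge w_1\ge\dots>0$ that take $\tilde O(1)$ distinct values. Suppose $Q$ has order $f\ge1$, satisfies $\|Q\|\lesssim1$, and kills $u$. Iterating the recurrence gives
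$$w_j|u_j|\lesssim\frac{w_j}{w_{f-1}}\sum_{a<f}w_a|u_a|\qquad(j\ge f).\tag{3}$$
A filter of order 0 kills only the zero sequence.

We use the following standard algorithms [21], [22]. Polynomial multiplication, power series division and the solution of transposed Vandermonde systems take $r\log^{O(1)}r$ operations at size $r$. Let $Z$ be the shift matrix. A positive definite system with an $r\times r$ matrix $\mathcal H$ can be solved in $r(\varrho\log r)^{O(1)}$ operations if $\mathcal H-Z\mathcal HZ^T$ is given as a sum of $\varrho$ rank-one matrices.

The next lemma is a regularized form of Prony's method.

*Lemma 3:* Suppose we are given $\hat u_0,\dots,\hat u_{r-1}$, a number $\theta>0$, a filter $P$ of order $e$ with $\|P\|\le2$, and $f\ge0$ with $e+f\le r\le M$. Let $Q$ be the filter of order $f$ that minimizes
$$\sum_{a=1}^fq_a^2+\theta^{-2}\sum_{j=e+f}^{r-1}w_j^2(QP\hat u)_j^2 .$$
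*Accept* if the minimum is at most 25. Let $\tilde u$ be the sequence that is killed by $QP$ and has the same first $e+f$ terms as $\hat u$.

(a) Suppose $\sum_{j<r}w_j|\hat u_j-u_j|\le\theta$, where $u$ is killed by $Q_0P$ for some $Q_0$ of order $f$ with $\|Q_0\|\le2$. Then the fit is accepted.

(b) If the fit is accepted, then $\sum_{j<r}w_j|\tilde u_j-\hat u_j|\lesssim\theta$.

(c) Computing $Q$ and testing acceptance takes $\tilde O(r+1)$ operations.

*Proof:* (a) The weights are non-increasing, so $\sum_{j=e+f}^{r-1}w_j|(Q_0P\hat u)_j|\le\|Q_0P\|\theta\le4\theta$. The objective at $Q_0$ is therefore at most 17.

(b) The difference $v=\hat u-\tilde u$ vanishes for $j<e+f$. For $e+f\le j<r$, it satisfies
$$w_j|v_j|\le5\theta+\|QP\|\max_{a<j}w_a|v_a|.$$
Since $\|QP\|\le2(1+5M)$, induction gives the claim.

(c) Put $y=P\hat u$. Let $\pi_j=w_j^2/\theta^2$ for $e+f\le j<r$, and let $\pi_j=0$ otherwise. The normal equations have the positive definite matrix $\mathcal H_{a,a'}=1_{a=a'}+\sum_j\pi_jy_{j-a}y_{j-a'}$. We have
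$$\mathcal H_{a+1,a'+1}-\mathcal H_{a,a'}=\sum_j(\pi_{j+1}-\pi_j)y_{j-a}y_{j-a'},$$
and only $\tilde O(1)$ terms of this sum are non-zero. The first row of $\mathcal H$ and the right-hand side are convolutions, so the fast solver applies. ■

To pass from a recurrence back to a signal, we use the classical Newton polygon estimate for root sizes.

*Lemma 4:* Let $M\ge2B$. Suppose $\hat u$ is given by its first $f$ terms and a filter $Q$ of order $f\le M$ that kills it, with $\|Q\|\lesssim1$. In $\tilde O(f+1)$ operations, one can list the non-zero entries of a vector $\hat x$ such that $\|\hat x-x\|\lesssim\|\hat u-Vx\|$ for every $x\in\mathbb R^B$.

*Proof:* If $f\ge B$, invert the first $B$ rows of $V$. Otherwise, let $a(i)$ be the largest index $a$ that maximizes $|q_a|4^{ia}$. It is non-decreasing in $i$, so the set $Y=\{1\le i\le B:a(i-1)\ne a(i+1)\}$ has at most $2f$ elements.

To find $Y$, bisect the intervals on whose endpoints $a(\cdot)$ differs. At each midpoint, scan only the indices between the two endpoint values. Each of the $O(\log B)$ depths scans $O(f)$ terms.

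For $i\notin Y$, compare the terms at $i-1$ and $i+1$. This shows that the term of index $a$ in $Q(4^i)$ is at most $4^{-|a-a(i)|}$ times the largest term. The largest term is at least $q_0=1$, so $|Q(4^i)|\ge1/3$. Also,
$$(Q(Vx-\hat u))_j=\sum_i\alpha_i^jQ(4^i)x_i\qquad(f\le j<f+B).$$
Inverting this system shows that the part of $x$ outside $Y$ has norm $\lesssim\|\hat u-Vx\|$. It now suffices to solve the first $|Y|$ equations of $V\hat x=\hat u$ with $\hat x$ supported on $Y$. ■

## III. Main Results

### A. Uniform Reconstruction

*Theorem 1:* Let $1\le k\le n$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. There is a rational matrix $\Phi$ with $m\le(2+\varepsilon)k$ rows, $\|\Phi\|\le1$ and at most $\Gamma^{O(1)}$ non-zeros per column, and a deterministic decoder, with the following property. Let $x\in\mathbb R^n$ be arbitrary, let $s=\Phi x+\nu$, and let $\omega\ge\|x-x^{(k)}\|+\|\nu\|$. Given $s$, $\omega$ and an integer $t\ge1$, the decoder uses $tk\Lambda^{O(1)}$ operations and lists the non-zero entries of a vector $\hat x$ with
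$$\|\hat x-x\|\le\eta^t\|x\|+\eta^{-\Gamma^{O(1)}}\omega .$$
The bound on the number of operations does not depend on $\eta$.

The proof occupies Sections III-B to III-D.

*Corollary 1:* Fix $\varepsilon$. For every $k\le n$ and $\eta>0$, there is a matrix with oversampling ratio at most $2+\varepsilon$ from whose noiseless measurements all $k$-sparse signals are reconstructed to relative error $\eta$ in $O(n)$ operations. The implied constant is independent of $k/n$ and $\eta$.

*Proof:* Take $t=1$ and $\omega=0$, and note that $\delta\log^c(4/(\varepsilon\delta))$ is bounded for $\delta\in(0,1]$. ■

### B. A Code for Packets

For a set of packets or segments, $|\cdot|$ denotes the total number of coordinates.

*Lemma 5:* Let $0<\xi<1$ with $1/\xi=\tilde O(1)$. There is an integer $g=\tilde O(1)$, depending only on $\xi$, for which the following holds. Let $p$ be a multiple of $g$, let $\mu\ge0$, and cut $\mathbb R^p$ into packets of length $g$. There is a rational matrix $A_0$ with at most $\mu+3\xi p$ rows, entries in $[0,1]$ and $\tilde O(1)$ non-zeros per column that has this property.

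Suppose $v$ is supported on disjoint sets $E,F$ of packets with $|E|+2|F|\le\mu$. Given $E$, $\rho>0$ and $y$ with $\|y-A_0v\|\le\rho$, one can compute $\hat v$ with $\|\hat v-v\|\lesssim\rho$ in $\tilde O(p)$ operations.

*Proof:* Put $\beta=c\xi^2$ and $g=\lceil64/(\beta\xi^2)\rceil$. For a small absolute constant $c$, the matrix $G$ of Lemma 2 with $\sigma=\lfloor\beta p\rfloor$ and $b=1$ has at most $\xi p$ rows. If $\mu+2\xi p\ge p$, take $A_0=I$. Assume otherwise.

By [20, Theorem 1.1], there is a $g$-regular bipartite multigraph with $p/g$ vertices on each side and second singular value at most $2\sqrt g$. Identify the packets with the left vertices and their coordinates with the incident edges. At each right vertex, record the first $r=\lceil g\mu/p+\xi g\rceil\le g$ syndromes of its $g$ edge values. These are at most $\mu+2\xi p$ measurements. Together with $G$, they form $A_0$.

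Give a packet load 1 if it lies in $E$, load 2 if it lies in $F$, and load 0 otherwise. The load of a right vertex is the sum over its edges. The mean of these loads is at most $g\mu/p$. By the spectral bound, their squared deviations from the mean sum to at most $4g\cdot4p/g=16p$. Hence the right vertices of load above $r$ carry at most $16p/(\xi^2g)\le\beta p/4$ coordinates.

Put $\theta=4g\rho/(\beta p)$. The right vertices whose measurement noise exceeds $\theta$ also carry at most $\beta p/4$ coordinates. Call a right vertex *good* if it is of neither kind.

Consider a right vertex with $e$ edges from $E$. If $e>r$, output zeros. Otherwise, apply Lemma 3 with $g$ nodes, length $g$, unit weights, the filter $P$ of these $e$ positions, and $f=\lfloor(r-e)/2\rfloor$. Output $V^{-1}\tilde u$.

A good vertex has at most $f$ edges from $F$, so its fit is accepted. The difference between $\tilde u$ and the true syndrome sequence is $\lesssim\theta$ on the first $r$ terms. It is killed by a filter of order $e+2f\le r$. By (3), the output has error $\lesssim\theta$.

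Let $v'$ collect these outputs. Then $v-v'$ is within $\lesssim(p/g)\theta\lesssim\rho$ of a vector with at most $\beta p/2\le\sigma$ non-zeros. Subtract $Gv'$ from the remaining measurements, apply Lemma 2, and add the result to $v'$. ■

### C. The Measurement Matrix

Put $\varepsilon'=\varepsilon/16$ and $T=\lceil16\Gamma\rceil$. The integers $D,g=\tilde O(1)$ are chosen below, and the block length is $B=DgT$. Assume for now that $k\ge B$. Pad the signal with zeros to form $N=\lceil n/B\rceil$ blocks. Then $NB\le2n$ and
$$NDg\le\varepsilon k/32.\tag{4}$$

*Inner map.* Define cut points by $c_0=0$ and
$$c_{\ell+1}=c_\ell+Dg\left(1+\lfloor\varepsilon'c_\ell/(Dg)\rfloor\right).$$
Stop at the first $c_L\ge2B$, and put $M=c_L\le3B$. The number $L=O(\Lambda)$ does not depend on $D$ or $g$. The lengths $n_\ell=c_{\ell+1}-c_\ell$ satisfy $c_{\ell+1}=O(n_\ell/\varepsilon)$. For $0\le e\le M$, let $\langle e\rangle$ be the least cut point that is at least $e$. Then
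$$e\le\langle e\rangle\le(1+\varepsilon')e+Dg.\tag{5}$$

Let $K\ge2$ be an integer, and put $w_j=K^{-\ell}$ for $c_\ell\le j<c_{\ell+1}$. These positions of a block form its *segment of level $\ell$*. The map $W$ replaces each block $x_i$ by the weighted sequence $(w_j(Vx_i)_j)_{j<M}$.

If $e\ge1$ and $j\ge\langle e\rangle$, then $w_j\le w_{e-1}/K$. So, by (3), a sequence $u$ killed by a filter of order $e$ and norm $\lesssim1$ satisfies
$$\sum_{j\ge\langle e\rangle}w_j|u_j|\lesssim\frac1K\sum_{j<e}w_j|u_j|.\tag{6}$$

*Outer map.* The vector $Wx$ is too long to process in time $\tilde O(k)$, so we hash it before applying Lemma 5. Put $\mu=(2+\varepsilon/2)k$ and $k_\ell=\lfloor3k/n_\ell\rfloor\ge1$. Then $N/k_\ell\le\Gamma$. Let $\gamma\le1/2$ be the reciprocal of an integer, and put $D=\lceil\gamma^{-2}\log_2(2+11\Gamma)\rceil$. Cut each segment into $D$ equal *pieces*. Each piece is a union of packets of length $g$.

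For each level $\ell$, take the graph of Lemma 1 on the $N$ blocks, with set size $4k_\ell/\gamma$, loss $\gamma^2$ and degree $D$. Send the $j$th piece of each segment to its neighbor in group $j$. Each check, called a *bucket*, adds the pieces that it receives. Over all levels, this defines a map $H$ whose output has length $p\le72Lk/\gamma^3$.

Let $G_\ell$ be the matrix of Lemma 2 acting on the $ND$ pieces of level $\ell$, with $\sigma=\lceil7\gamma Dk_\ell\rceil$. It produces $O(\gamma k\log(\Gamma/\gamma))$ real measurements. Choose $\gamma$, with $1/\gamma=\tilde O(1)$, so that all the $G_\ell$ together produce at most $\varepsilon k/4$.

Finally, put $\xi=\varepsilon\gamma^3/(864L)$, and take $g$ and $A_0$ from Lemma 5. The parameters are thus fixed in the order $L,\gamma,D,\xi,g,B$, with no circularity. Let $A$ be the stack of $A_0H$ and the $G_\ell$. It has at most
$$\mu+3\xi p+\varepsilon k/4\le(2+\varepsilon)k$$
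rows. Its columns have $\tilde O(1)$ non-zeros, and $\|A\|=\tilde O(1)$. Up to normalization, the measurement matrix is $AW$.

Long vectors are handled implicitly. We say that $z\in\mathbb R^{NM}$ is *stored* if, for each block $i$, we hold a filter of order $f_i\le M$ that kills the unweighted sequence $(z_{i,j}/w_j)_j$, together with the first $f_i$ terms of that sequence. The filter must satisfy $\sum_{a\ge1}q_a^2\le25$. The *size* of the stored vector is $\sum_if_i$.

*Lemma 6:* (a) If $z$ is stored with size $\tilde O(k)$, then $Az$ can be computed in $\tilde O(k)$ operations.

(b) Suppose $v$ is supported on disjoint sets $E,F$ of segments with $|E|+2|F|\le\mu$. Given $E$, $\rho>0$ and $y$ with $\|y-Av\|\le\rho$, one can compute $\hat v$ with $\|\hat v-v\|\lesssim\rho$ in $\tilde O(k)$ operations. Block $i$ of $\hat v$ vanishes after its first $\lambda_i$ positions, where $\sum_i\lambda_i=\tilde O(k)$.

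*Proof:* (a) Each output symbol of $H$ or $G_\ell$ at level $\ell$ is a sum of at most $D$ terms. Each term is one piece of $\sum_{i\in U}z_i$ for some set $U$ of blocks. There are $\tilde O(k_\ell)$ such sets at level $\ell$, and each block lies in $\tilde O(1)$ of them.

An unweighted stored sequence is the start of the power series of a fraction of degree at most $f_i$, whose denominator is its filter. Split $U$ into batches of $B$ blocks and one smaller batch. In each batch, add the fractions along a balanced tree, expand the sum to $c_{\ell+1}\le3B$ terms, and apply the weight. All degrees are $\Gamma^{O(1)}$, so the cost for $U$ is $\tilde O(c_{\ell+1}+\sum_{i\in U}(f_i+1))$.

Since $k_\ell c_{\ell+1}=O(k/\varepsilon)$ and $N\le k$, the total is $\tilde O(k)$. Applying $A_0$ costs a further $\tilde O(p)=\tilde O(k)$.

(b) Declare a bucket erased if it receives a piece from $E$. The erased buckets have total length at most $|E|$. The other non-zero buckets of $Hv$ have total length at most $|F|$. Lemma 5 therefore estimates $Hv$ within $\rho'\lesssim\rho$.

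Fix a level $\ell$. Let $S$ be the set of blocks in which $v$ has a non-zero segment of this level. It has at most $k_\ell$ elements. Keep only the $Dk_\ell$ largest estimated buckets, which at most doubles the error.

Let $Y$ be the set of blocks adjacent to at least $\gamma D$ kept buckets. By (E2), every subset of $Y$ with at most $4k_\ell/\gamma$ elements has at most $k_\ell/(\gamma-\gamma^2)\le2k_\ell/\gamma$ elements. Hence $Y$ itself has at most $2k_\ell/\gamma$ elements. Form $v'$ by copying into each piece of each block in $Y$ the value of its bucket, and put zeros elsewhere.

Call a piece of a block in $S\cup Y$ *exceptional* in either of two cases: it shares its bucket with another block of $S\cup Y$, or it belongs to a block of $S\setminus Y$ and its bucket was kept. By (E1), there are at most
$$2\gamma^2D\cdot3k_\ell/\gamma+\gamma Dk_\ell=7\gamma Dk_\ell$$
exceptional pieces. On any other piece of these blocks, $v'-v$ equals the error in its bucket, and these buckets are distinct. Outside $S\cup Y$, both vectors vanish.

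Thus, at this level, $v-v'$ is within $2\rho'$ of a vector with at most $7\gamma Dk_\ell$ non-zero pieces. Lemma 2, applied to the $G_\ell$ measurements minus $G_\ell v'$, gives a correction with error $\lesssim\rho$.

The work at level $\ell$ is $\tilde O(N+k_\ell n_\ell)=\tilde O(k)$. The output has $\tilde O(k_\ell)$ non-zero pieces at this level, all within the first $c_{\ell+1}$ positions of their blocks. This gives the bound on $\sum_i\lambda_i$. ■

### D. Iterative Reconstruction

*Lemma 7:* There is a number $C\lesssim1$, independent of $K$, such that the following holds for every $k$-sparse $x$ and $z=Wx$.

(a) Suppose we are given a stored $\hat z$ of size $\tilde O(k)$, a vector $y$, and bounds $R>0$ and $\omega'$ with $\|\hat z-z\|\le R$ and $\|y-Az\|\le\omega'$. In $\tilde O(k)$ operations, one can compute a stored $\hat z'$ with
$$\|\hat z'-z\|\le C(R/K+\omega').$$
Its size is $\tilde O(k)$, with a bound that does not depend on the size of $\hat z$.

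(b) If $K\ge C$, then $\|z\|\le C\|Az\|$.

*Proof:* Let $e_i$ be the number of non-zeros in block $i$.

(a) Put $\theta=RT/N$. Call block $i$ *good* if $\|\hat z_i-z_i\|\le\theta$. Fewer than $N/T$ blocks are bad.

*Prediction.* Let $\hat u$ be the unweighted sequence of a block, stored with order $f'$. Use Lemma 3 with $P=1$, $r=\min(M,2f')$ and orders $f\le\min(B,f')$. If the largest order is rejected, set $f_i=0$ and $\tilde u=0$. Otherwise, use binary search to find an accepted order $f_i$ such that $f_i=0$ or $f_i-1$ is rejected. Let $\tilde z_i$ be the weighted version of the fitted sequence $\tilde u$. This costs $\tilde O(f'+1)$.

Consider a good block. By Lemma 3(a), every tested order $f\ge e_i$ is accepted. The largest order is also accepted: either it equals $B\ge e_i$, or it equals $f'$ and the stored filter has objective at most 25. It follows that
$$f_i\le e_i .$$
By Lemma 3(b), $\tilde u-\hat u$ has weighted norm $\lesssim\theta$ on its first $r$ terms. It is killed by a filter of order $f_i+f'\le2f'$, so (3) extends this bound to all $M$ terms. Thus $\|\tilde z_i-z_i\|\lesssim\theta$.

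The sequence $Vx_i-\tilde u$ is killed by a filter of order $e_i+f_i\le2B\le M$. By (6), the entries of $z_i-\tilde z_i$ from position $\langle e_i+f_i\rangle$ onward have norm $\lesssim\theta/K$.

*Errors and erasures.* Let $E$ consist of the first $\langle2f_i\rangle$ positions of every block. This set is known to the decoder. Let $F$ consist of the further positions below $\langle e_i+f_i\rangle$ in good blocks, and of all further positions in bad blocks. By (5) and $f_i\le e_i$, a good block contributes
$$2\langle e_i+f_i\rangle-\langle2f_i\rangle\le2(1+\varepsilon')(e_i+f_i)+2Dg-2f_i\le(2+4\varepsilon')e_i+2Dg$$
to $|E|+2|F|$. A bad block contributes at most $2M\le6B$. By (4),
$$|E|+2|F|\le(2+\varepsilon/4)k+8NDg\le\mu .$$

Let $v$ be the restriction of $z-\tilde z$ to $E\cup F$. The remainder has norm $\lesssim N\theta/K\lesssim R/K$. Hence $y-A\tilde z$ is within $\lesssim R/K+\omega'$ of $Av$. We have $\sum_if_i\le k+BN/T\le2k$, so Lemma 6(a) computes $y-A\tilde z$ in time $\tilde O(k)$. Lemma 6(b) then gives $\hat v$, and $\hat z'=\tilde z+\hat v$ has the required error.

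The unweighted sequence of block $i$ of $\hat z'$ is killed by the fitted filter, taken with order $\min(M,f_i+\lambda_i)$. So $\hat z'$ can be stored with size at most $2k+\sum_i\lambda_i=\tilde O(k)$.

(b) Let $E$ consist of the first $\langle e_i\rangle$ positions of every block, and let $v$ be the restriction of $z$ to $E$. By (4) and (5), $|E|\le\mu$. By (6), $\|z-v\|\lesssim\|z\|/K$.

Run Lemma 6(b) on the observation 0 with any $\rho>\|Av\|$. Both 0 and $v$ satisfy its hypotheses, so both are close to its output. This gives $\|v\|\lesssim\|Av\|$, and therefore $\|z\|\lesssim\|Az\|+\|z\|/K$. For large enough $C$ and $K\ge C$, the last term is absorbed. ■

*Proof of Theorem 1:* Enlarge $C\lesssim1$ to an integer $C\ge2$ that also bounds $\|AW\|$ and the constant in Lemma 4. Neither bound depends on $K$. Put
$$K=\lceil\max(C^2,1/\eta)\rceil,\qquad\Phi=AW/C,$$
and delete the padding columns. The claims about the rows, norm and column weights follow from Section III-C.

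Let $z=Wx^{(k)}$, $y=Cs$ and $\omega'=C\omega$. Then $\|y-Az\|\le\omega'$. By Lemma 7(b), $\|z\|\le R_0:=C(\|y\|+\omega')$, and $R_0\le K(\|x\|+\omega')$. If $R_0=0$, output 0.

Otherwise, start from $\hat z=0$ and apply Lemma 7(a) $I=2(L+t+1)$ times, with $R_{j+1}=C(R_j/K+\omega')$. Since $C/K\le K^{-1/2}\le1/2$,
$$R_I\le K^{-I/2}R_0+2C\omega'.$$
Removing the weights multiplies the error by at most $K^{L-1}$. Apply Lemma 4 to each block and discard the padding coordinates. The result satisfies
$$\|\hat x-x^{(k)}\|\le K^LR_I\le K^{-t}\|x\|+2K^{L+1}\omega'.$$
Adding $\|x-x^{(k)}\|\le\omega$ gives the stated bound, because $CK^{L+1}\le\eta^{-\Gamma^{O(1)}}$. The total cost is $I\cdot\tilde O(k)=\tilde O(tk)$.

It remains to treat $k<B$. In this case $n\le\Gamma^{O(1)}$, so Section II-D applies with $n$ nodes, length $2n$ and unit weights. Let $C\lesssim1$ be a sufficiently large integer, and define $K,y,\omega'$ as above. Let $\Phi$ be the first $2k$ rows of $V$, divided by $C$. Put $\theta=K^{-t-1}\|y\|+\omega'$, and output 0 if $\theta=0$.

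Otherwise, apply Lemma 3 to $y$ with $P=1$, $f=k$ and $r=2k$. The fit is accepted. The difference $\tilde u-Vx^{(k)}$ is killed by a filter of order $2k$, so it has norm $\lesssim\theta$ by (3). Lemma 4 returns $\hat x$ with
$$\|\hat x-x^{(k)}\|\le C\theta\le K^{-t}\|x\|+2C\omega',$$
in $\tilde O(k+t)$ operations. ■

### E. Caveats

Theorem 1 gives arbitrary accuracy and geometric convergence, but not finite termination on arbitrary real inputs. If the non-zero entries of a $k$-sparse $x$ have magnitude at least a known $a>2\eta^t\|x\|$, then thresholding at $a/2$ gives the exact support in the noiseless case. We do not know whether exact uniform reconstruction of real signals is possible in linear time at a constant ratio.

Exact non-uniform reconstruction, as in [1, Theorem 2], can be retained alongside the uniform guarantee. Suppose the support is random and the non-zero values are i.i.d. from a fixed continuous distribution. A sufficiently small $\eta=\eta(n)$ reveals the support with high probability, at no extra cost. Now append the checks of a $(3,l)$-regular LDPC code and treat the support as erasures. For large $l$, peeling corrects a random fraction $0.818\cdot3/(l-1)$ of erasures with high probability [2, Theorem 1 and Corollary 4]. For small $\delta$, the total ratio is below $3.23+\varepsilon$, and the time remains $O(n)$.

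As in [1], complexity is counted in exact real operations. The entries of $\Phi$ have $\Gamma^{O(1)}\log(1/\eta)$ bits, and we make no claim about bit complexity. For fixed $\delta,\varepsilon,\eta$, the noise amplification is independent of $n$, but it is exponential in a power of $1/(\varepsilon\delta)$. Some growth as $\delta\to0$ is necessary, since a constant $\ell_1$ approximation factor requires $\Omega(k\log(n/k))$ measurements [23].

Finally, the graphs come from existence arguments, the absolute constants are far too large for practice, and the signal must be sparse in the standard basis.

## IV. Conclusion

Weighted Reed–Solomon syndromes turn a sparse real vector into an approximately packet-sparse one. Alternating between linear prediction and errors-and-erasures decoding then reconstructs every $k$-sparse signal, to any prescribed accuracy, from $(2+\varepsilon)k$ measurements. For fixed $\varepsilon$, this takes $k\,\mathrm{polylog}(n/k)$ real arithmetic operations. In this sense, the constant oversampling ratio that Zhang and Pfister obtained in linear time for most signals is available for all signals, with the optimal constant. Finite termination and moderate noise amplification at this speed remain open.
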